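\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\inlinesection}[1]{\medskip\textbf{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Sample-Size Price of Penalizing a Pseudo-Likelihood\\ in the Normal Model}
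\author{Claude}
\date{Autonomous unpublished manuscript}
\setlength{\parindent}{0cm}
\setlength{\parskip}{2mm}
\maketitle

\section*{Abstract}

A pseudo-likelihood estimator can be regularized in one stage, by penalizing its score function, or in two, by combining its sampling distribution with a prior. We determine how much the first approach loses when the penalty may be any function fixed in advance of the data. The score is quadratic with Hessian $\HH$, the estimator is normal with known covariance $\C$, loss is the squared $\HH$-norm, and $\kappa>1$ is the ratio of the extreme eigenvalues of $\C\HH$. We ask by what factor $K$ the sample must grow for the best penalty to come within a constant multiple of the two-stage Bayes risk, under every prior with finite variance. In fixed dimension the exact threshold is $4\kappa^2/(\kappa+1)^2$ for $\kappa\le1+\sqrt2$, and $(\kappa+1)^2/(2\kappa+1)$ otherwise. The multiple is free of the dimension once $K>\min\{\kappa,(\kappa+1)^2/(2\kappa)\}$, a bound within $\sqrt2-1$ of the threshold. For large $\kappa$ the price is thus asymptotically twice the Kantorovich constant of least squares theory. For log-concave priors, a convex penalty on the original sample has relative excess risk $O((\kappa-1)^2)$, in every dimension and for every contrast.

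\section{Introduction}

Most regularized estimators in use minimize a convenient score function plus a penalty, although the score is rarely a log-likelihood. Buchweitz, Ahal, Papish and Adini \cite{bapa} argued that this is suboptimal. They proposed two-stage regularization (2REG), in which the unregularized estimator $\hat\beta$ is computed first and its approximate distribution $\NN(\beta,\C)$ then serves as the likelihood. For a quadratic score with Hessian $\HH$, the two approaches are
\begin{align}\label{two}
\arg\min_b\big\{\|\hat\beta-b\|_\HH^2+J(b)\big\}
\qquad;\qquad
\arg\min_b\big\{\|\hat\beta-b\|_{\C^{-1}}^2+J(b)\big\},
\end{align}
where $\|b\|_\HH^2=b^T\HH b$. The evidence in \cite{bapa} concerns the ridge penalty. A defender of the one-stage approach may reply that a wrong score function merely calls for a different penalty. We ask how far this reply can go, and allow $J$ to be non-convex, non-separable, and chosen with full knowledge of $\C$ and of the prior.

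Let $\kappa$ be the ratio of the extreme eigenvalues of $\C\HH$. Linear theory suggests that the answer is the Kantorovich constant $K_0=(\kappa+1)^2/(4\kappa)$, the factor in sample size by which ordinary least squares (OLS) can trail generalized least squares \cite{bw}. This is correct for normal priors and false in general. We show that the critical factor is
\begin{align}\label{kstar}
K_*\ =\ \max_{1\le\mu\le\kappa}\frac{4\big((\kappa+1)\mu-\kappa\big)}{(\mu+1)^2}\ =\
\begin{cases}
4\kappa^2/(\kappa+1)^2, & \kappa\le1+\sqrt2,\\
(\kappa+1)^2/(2\kappa+1), & \kappa\ge1+\sqrt2.
\end{cases}
\end{align}
With fewer than $K_*$ times the data, the best penalty is worse than 2REG by an arbitrarily large factor under suitable sparse priors. With more, every estimator is matched by a penalized one at every parameter value, up to a multiple that may depend on the dimension (theorem \ref{threshold}). With more than $2K_0$ times the data, the Bayes risk under any prior with finite variance is matched up to a multiple free of the dimension (theorem \ref{free}). Under mild misspecification $K_*-1$ is of first order in $\kappa-1$, whereas $K_0-1$ is of second order. We show that the second-order behavior persists for all log-concave priors, such as those behind ridge and lasso (theorem \ref{concave}).

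The closest earlier work is that of M\"uller \cite{muller}, who showed that a sandwich posterior has lower asymptotic risk than a misspecified posterior, without optimizing the prior of the latter; see \cite{jewson} for a recent review. For linear estimators, the obstruction to optimality is a lack of symmetry identified by Cohen \cite{cohen}, and Banert et al.\ \cite{banert} showed that the best quadratic penalty need not compensate for a wrongly weighted data term. Our question is also a relative of mismatched decoding \cite{mkls}, where the usual object is a random code rather than a worst-case prior. We know of no earlier determination of the loss over all penalties and all priors.

All results are proved in the normal model with known $\C$, and for penalties that do not depend on $\hat\beta$. The penalties we construct depend on $\C$ and on the prior, and we make no claim about their computation. We do not determine the dimension-free threshold exactly. It lies between $K_*$ and $\min\{\kappa,2K_0\}$, which differ by at most $\sqrt2-1$.

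Section \ref{sec_ts} sets up the model through the time series example of \cite{bapa}. Section \ref{sec_one} describes one-stage estimators and identifies when they lose nothing. Section \ref{sec_any} treats arbitrary priors and section \ref{sec_lc} log-concave priors. Two of the proofs are deferred to appendices.

\section{Time Series Problem}\label{sec_ts}

In the linear model $\y=\X\beta+\varepsilon$ with $\beta\in\R^p$, the OLS score $\|\y-\X b\|^2$ equals $\|\hat\beta-b\|_\HH^2$ up to a constant, where $\HH=\X^T\X$. Under contemporaneous exogeneity and the usual dependence conditions, $\hat\beta$ is approximately normal with a sandwich covariance $\C$. Taking $K$ times as many observations divides $\C$ by $K$, and multiplies $\HH$ by a scalar that the penalty can absorb. We adopt this approximation as our model. That is, $\HH$ and $\C$ are fixed positive definite matrices, and
$$
\hat\beta_K\,|\,\beta\ \sim\ \NN(\beta,\C/K).
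$$
The loss of an estimate $b$ is $\|b-\beta\|_\HH^2$, which in regression is proportional to the excess prediction error. All priors $P$ are assumed to have a finite second moment.

For example, let the covariates be independent of each other and of the noise. Suppose one is autoregressive with coefficient $\pi>0$, the rest are white, and the noise is autoregressive with coefficient $\rho>0$. The variance formula of \cite[proposition 2]{bapa} gives
$$
\kappa\ =\ \frac{1+\pi\rho}{1-\pi\rho}\qquad;\qquad K_0\ =\ \frac1{1-\pi^2\rho^2}.
$$

Our comparisons are unaffected by a linear change of parameter, or by multiplying $\HH$ by a scalar. We may therefore work in either of two systems of coordinates,
\begin{align}
\HH=\I\quad&;\quad \C\text{ has extreme eigenvalues }1,\ \kappa,\label{coordH}\\
\C=\I\quad&;\quad \HH\text{ has extreme eigenvalues }1+1/\kappa,\ 1+\kappa.\label{coordC}
\end{align}
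Under (\ref{coordH}) we write $\|b\|_*=\|b\|_{\C^{-1}}$, so $\|b\|_*\le\|b\|\le\sqrt\kappa\|b\|_*$. Since $(x-x_1)(x_2-x)\ge0$ on $[x_1,x_2]$, in the respective coordinates
\begin{align}\label{kant}
\C\ \preceq\ (\kappa+1)\I-\kappa\C^{-1}\qquad;\qquad \HH^2\ \preceq\ 4K_0(\HH-\I).
\end{align}

\section{One-Stage Regularization}\label{sec_one}

\begin{defi}
A Borel map $\delta:\R^p\to\R^p$ is a \textit{one-stage} estimator if there is a penalty $J:\R^p\to(-\infty,\infty]$, not identically infinite, such that $\delta(z)$ minimizes $\|z-b\|_\HH^2+J(b)$ over $b$ for every $z$. For $\beta\sim P$ define
$$
R_1(P,K)\ =\ \inf_{\delta}\E\|\delta(\hat\beta_K)-\beta\|_\HH^2
\qquad;\qquad
R_2(P)\ =\ \E\|m(\hat\beta_1)-\beta\|_\HH^2,
$$
where the infimum is over one-stage estimators and $m(z)=\E[\beta|\hat\beta_1=z]$.
\end{defi}

The following lemma is standard convex analysis.

\begin{lemma}\label{convex}
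Let $\HH=\I$. A one-stage estimator is a selection of the subgradient of a finite convex function, and for any points $z_0,..,z_k$ with $z_{k+1}=z_0$,
\begin{align}\label{cycle}
\sum_{j=0}^k z_j^T\big(\delta(z_j)-\delta(z_{j+1})\big)\ \ge\ 0.
\end{align}
Conversely, the gradient of a differentiable convex function $\psi$ on $\R^p$ is a one-stage estimator. If it is $1$-Lipschitz, the penalty may be taken convex.
\end{lemma}
\begin{proof}
The point $\delta(z)$ attains the supremum in $\sup_b\{z^Tb-(\|b\|^2+J(b))/2\}$, a convex function of $z$. Comparing the objective at $z_j$ between $\delta(z_j)$ and $\delta(z_{j+1})$, and summing, gives (\ref{cycle}). For the converse take $J(b)=2\psi^*(b)-\|b\|^2$, with $\psi^*$ the convex conjugate. If $\nabla\psi$ is $1$-Lipschitz then $\psi^*$ is $1$-strongly convex, so $J$ is convex.
\end{proof}

In particular, the mean of a pseudo-posterior proportional to $e^{-t\|z-b\|_\HH^2/2}\nu(db)$ is a one-stage estimator, for any prior $\nu$ and learning rate $t>0$, as observed by Gribonval \cite{gribonval}. For the same reason $m$ has the second form in (\ref{two}). As $m$ is the Bayes rule, $R_2(P)$ is the least risk of two-stage regularization. Recall that $m(z)=z+\C\nabla\log f(z)$, where $f$ is the marginal density of $\hat\beta_1$.

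\begin{prop}\label{rigid}
$R_1(P,1)=R_2(P)$ if and only if the components of $\beta\sim P$ in the distinct eigenspaces of $\C\HH$ are independent. A one-stage estimator is inadmissible unless, almost everywhere, it acts separately on these eigenspaces.
\end{prop}
\begin{proof}
Use (\ref{coordH}). The excess Bayes risk of $\delta$ is $\int\|\delta-m\|^2f$. If $R_1(P,1)=R_2(P)$, then $m$ is locally an $L^2$ limit of gradients, and its Jacobian $\I+\C\nabla^2\log f$ is symmetric. Thus $\nabla^2\log f$ commutes with $\C$ everywhere, and $\log f$ is a sum of functions of the separate components. So $f$ is a product, and by dividing characteristic functions so is $P$. Conversely, if $P$ is a product then $m$ acts on each eigenspace as a posterior mean under isotropic noise, and lemma \ref{convex} applies.

An admissible estimator of a normal mean equals $z+\C\nabla\log f(z)$ almost everywhere, with $f$ the marginal of a possibly improper prior \cite{brown}. This holds for any positive definite quadratic loss, as admissibility does not depend on which is used \cite{shinozaki}. The argument above now gives the second claim.
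\end{proof}

We next record the essentially classical answer for normal priors, as a benchmark.

\begin{prop}\label{normal}
Every normal prior satisfies $R_1(P,K_0)\le R_2(P)$. For any $K>0$, the supremum of $R_1(P,K)/R_2(P)$ over normal priors supported on a line is at least $K_0/K$.
\end{prop}
\begin{proof}
Use (\ref{coordC}) and then halve $\HH$, so that $\HH^2/K_0\preceq2\HH-\I$ by (\ref{kant}). Let $T$ be the prior covariance, which by continuity we may take invertible. Put $A=T^{-1}+\HH$ and $B=T^{-1}+\I$. The pseudo-posterior mean with prior $P$ and $t=1$ has error matrix
$$
A^{-1}(T^{-1}+\HH^2/K_0)A^{-1}\ \preceq\ A^{-1}(2A-B)A^{-1}\ \preceq\ B^{-1},
$$
and $B^{-1}$ is the error matrix of $m$.

Now use (\ref{coordH}). Let $e$ be the unit vector bisecting eigenvectors of the two extreme eigenvalues, and $P=\NN(0,\tau^2ee^T)$. Then $R_2(P)\le1/e^T\C^{-1}e$. As the posterior mean is linear, projecting a one-stage $\delta$ of finite risk onto the affine functions of $\hat\beta_K$ does not increase its risk. The slope $B$ of this projection is symmetric, by lemma \ref{convex} and Gaussian integration by parts. With $v=Be$, the risk is at least $\tau^2\|e-v\|^2+v^T\C v/K$. The minimum over $v$ tends to $e^T\C e/K$ as $\tau\to\infty$, and $(e^T\C e)(e^T\C^{-1}e)=K_0$.
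\end{proof}

\section{Arbitrary Priors}\label{sec_any}

We now state the main results, in the model of section \ref{sec_ts}.

\begin{theorem}\label{threshold}
Suppose $\kappa>1$, and let $K_*$ be as in (\ref{kstar}).
\begin{enumerate}
\item If $0<K<K_*$, then for every $M$ there is a finitely supported prior with $R_1(P,K)>M\cdot R_2(P)$.
\item If $K>K_*$, there is $M$, depending only on $K,\kappa,p$, with the following property. For every estimator $\delta_0$ there is a one-stage estimator $\delta$ such that
$$
\E_\beta\|\delta(\hat\beta_K)-\beta\|_\HH^2\ \le\ M\cdot\E_\beta\|\delta_0(\hat\beta_1)-\beta\|_\HH^2\qquad\text{for all }\beta\in\R^p.
$$
In particular $R_1(P,K)\le M\cdot R_2(P)$ for every prior.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{free}
Let $P$ be any prior with finite second moment, in any dimension. If $K\ge\kappa$ then $R_1(P,K)\le R_2(P)$. If $K>2K_0$ then
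$$
R_1(P,K)\ \le\ \frac{192\,\kappa^3}{(1-2K_0/K)^2}\cdot R_2(P),
$$
and the mean of a pseudo-posterior with a modified prior satisfies this bound.
\end{theorem}

The second part of theorem \ref{threshold} is proved in appendix \ref{app_fixed}. The rest is proved in this section.

\inlinesection{The lower bound}

A penalty can compensate for the wrong score between any two parameter values, by shifting the boundary between them. By (\ref{cycle}), these shifts must be consistent around a closed loop. We construct a loop on which they cannot be.

\begin{proof}[Proof of theorem \ref{threshold}, part 1]
Use (\ref{coordH}). Take a plane spanned by eigenvectors of $\C$ with eigenvalues $1$ and $\kappa$, and let $e$ be the first of these, of unit length. On this plane the first inequality in (\ref{kant}) is an equality. Let $\mu>1$ attain the maximum in (\ref{kstar}), and choose $d$ in the plane with $\|d\|_*=1$ and $\|d\|^2=\mu$. Then $d^T\C d=(\kappa+1)\mu-\kappa$, so $2\sqrt{d^T\C d/K}>\mu+1$. Hence a suitable multiple $z_0$ of $\C d$ satisfies
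$$
K\|z_0\|_*^2\ <\ 1\qquad;\qquad 2d^Tz_0\ >\ \|d\|^2+\|e\|^2.
$$
Take distinct points $d=b_1,b_2,..,b_k=e$ along an arc of the ellipse $\|b\|_*=1$. Put $b_0=b_{k+1}=0$, and $z_j=b_j$ for $1\le j\le k$. Then
\begin{align*}
2\sum_{j=0}^kz_j^T(b_j-b_{j+1})\ &=\ \sum_{j=0}^k\big(\|z_j-b_{j+1}\|^2-\|z_j-b_j\|^2\big)\\
&=\ \|d\|^2-2d^Tz_0+\|e\|^2+\sum_{j=1}^{k-1}\|b_{j+1}-b_j\|^2,
\end{align*}
which is negative if the partition of the arc is fine enough. Fix such a partition, and $\epsilon>0$ such that the sum stays negative when each $z_j$ and each $b_j$ moves by at most $\epsilon$. By (\ref{cycle}), for any one-stage $\delta$ and any scale $a>0$ there is $j\in\{0,..,k\}$ such that
\begin{align}\label{fail}
\|\delta(z)-ab_j\|>\epsilon a\qquad\text{whenever}\qquad\|z-az_j\|\le\epsilon a.
\end{align}

Fix $\theta$ with $K\|z_0\|_*^2<\theta<1$. For large $a$, let $P_a$ put mass $w=e^{-\theta a^2/2}$ on each of $ab_1,..,ab_k$, and the remainder on $0$. For $j\ge1$, the ball in (\ref{fail}) has probability $1-o(1)$ given $\beta=ab_j$, as $a\to\infty$. For $j=0$, its probability given $\beta=0$ is at least $(1-o(1))e^{-Ka^2\|z_0\|_*^2/2}$, by a shift of mean and Jensen's inequality. In either case, for large $a$,
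\begin{align}\label{lower}
R_1(P_a,K)\ \ge\ \epsilon^2a^2w/2.
\end{align}

On the other hand, consider the 2REG posterior mode under $P_a$, based on $\hat\beta_1$. Its error probability is at most $\sum_{i\ne j}\int\min\{w_if_i,w_jf_j\}$, where $w_j$ are the prior masses and $f_j$ the densities of $\NN(ab_j,\C)$. Use $\min\{x,y\}\le x^{1-s}y^s$. With $s=1/2$, a term with $i,j\ge1$ is at most $we^{-a^2\|b_i-b_j\|_*^2/8}$. With $s=(1+\theta)/2$, a term involving the index $0$ is at most
$$
w^se^{-s(1-s)a^2/2}\ =\ we^{-(1-\theta)^2a^2/8}.
$$
The loss is $O(a^2)$. Hence for some $c>0$ and all large $a$, both the error probability and $R_2(P_a)$ are at most $w^{1+c}$. Comparing with (\ref{lower}) completes the proof.
\end{proof}

In high dimension this becomes a gap in sparse recovery, which non-separable penalties do not close.

\begin{cor}
If $\kappa>1$ and $K<K_*$, there is a sequence of models with this $\kappa$, and of sparse product priors with $\E\|\beta\|_\HH^2\to\infty$, in which the 2REG posterior mode based on $\hat\beta_1$ equals $\beta$ with probability tending to one, while $R_1(P,K)/\E\|\beta\|_\HH^2$ stays bounded away from zero.
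\end{cor}
\begin{proof}
Take $L=\lceil w^{-1-c/2}\rceil$ independent copies of the model above. The mode errs with probability at most $Lw^{1+c}\to0$. When the observations in all other copies are fixed, the component of $\delta$ in a given copy satisfies (\ref{cycle}), which is all that (\ref{lower}) used. So $R_1\ge L\epsilon^2a^2w/2$, while $Lka^2w\le\E\|\beta\|^2\le\kappa Lka^2w$.
\end{proof}

\inlinesection{The dimension-free bound}

Let $\C=\I$, and let $G$ denote a standard normal vector independent of everything else. We write $\MI$ for mutual information. The modified prior is built from two nonnegative functions,
$$
\iota(b)\ =\ \KL\big(\NN(b,\I)\,\|\,f\big)\qquad;\qquad r(b)\ =\ \E\|m(b+G)-b\|^2.
$$
The function $\Psi(z)=\|z\|^2/2+\log f(z)$ is convex with gradient $m$, and is bounded above by a quadratic. Hence $m$ has at most linear growth, and $\iota,r$ are finite.

The next lemma says that if many distinguishable parameter values lie near $b$, then they have larger $\iota$ than $b$. Its factor $2$ is responsible for the constant $2K_0$. We use Caffarelli's contraction theorem \cite{caffarelli} in the form of \cite{fgp}: if a probability measure with finite second moment has a positive log-convex density relative to $\NN(0,\I)$, then the quadratic-cost optimal transport map from it to $\NN(0,\I)$ is the $1$-Lipschitz gradient of a convex function. When the density is also smooth, this map is a $C^1$ diffeomorphism \cite{cf}.

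\begin{lemma}\label{transport}
Fix $b\in\R^p$ and a random vector $D$ with $\ell=\E\|D\|^2<\infty$. Then
$$
\E\,\iota(b+D)-\iota(b)\ \ge\ 2\,\MI(D;D+G)-\ell/2-\sqrt{\ell\cdot\E\,r(b+D)}.
$$
\end{lemma}
\begin{proof}
By translation take $b=0$. The vector $Z=D+G$ has a smooth log-convex density relative to $\NN(0,\I)$. Let $T$ be its optimal transport map to $\NN(0,\I)$, so $0\prec\nabla T\preceq\I$. By the change of variables formula, $-\E\log\det\nabla T(Z)$ is the difference between the entropies of $Z$ and $G$, which is $\MI(D;Z)$. Gaussian integration by parts, once in $T(Z)$ and once in $G$, gives
$$
\E[Z^TT(Z)]\ =\ \E\tr\big(\nabla T(Z)^{-1}\big)\qquad;\qquad\E[G^TT(Z)]\ =\ \E\tr\nabla T(Z).
$$
The first identity follows by a smooth cutoff and monotone convergence, as its integrand is positive. Since $1/s-s\ge-2\log s$ for $0<s\le1$, subtracting yields
\begin{align}\label{sudakov}
\E[D^TT(Z)]\ \ge\ 2\,\MI(D;Z).
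\end{align}
Up to an additive constant, $\iota(x)=-\E\log f(x+G)$. By convexity of $\Psi$,
\begin{align*}
\E\,\iota(D)-\iota(0)\ &=\ \E\big[\Psi(T(Z))-\Psi(Z)\big]+\ell/2\\
&\ge\ \E\big[D^T(T(Z)-Z)\big]+\E\big[(m(Z)-D)^T(T(Z)-Z)\big]+\ell/2.
\end{align*}
The first term is at least $2\,\MI(D;Z)-\ell$ by (\ref{sudakov}). Optimality of $T$ gives $\E\|T(Z)-Z\|^2\le\E\|G-Z\|^2=\ell$, so the second term is at least $-\sqrt{\ell\cdot\E\,r(D)}$.
\end{proof}

We combine the lemma with the variational argument familiar from PAC-Bayesian analysis \cite{catoni}, and with the mutual information bound on selection bias \cite{russo}.

\begin{proof}[Proof of theorem \ref{free}]
Suppose $K\ge\kappa$ and use (\ref{coordH}). Let $m_\circ$ be the posterior mean under noise $\NN(0,\I)$, and $\delta(z)=\E\,m_\circ(z+B)$ with $B\sim\NN(0,\I-\C/K)$. This is the gradient of a convex function, hence one-stage. By Jensen's inequality its risk is at most the Bayes risk under noise $\NN(0,\I)$, which is at most $R_2(P)$ because $\I\preceq\C$.

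Now suppose $K>2K_0$ and use (\ref{coordC}). Define
$$
\N=\HH-\I\quad;\quad\eta=1-2K_0/K\quad;\quad t=2\kappa/\eta\quad;\quad\Lambda=11\kappa^2/\eta,
$$
so $\I/\kappa\preceq\N\preceq\kappa\I$. The vector $S=\HH(\hat\beta_K-\beta)$ is centered normal and independent of $\beta$. By (\ref{kant}), its covariance satisfies
\begin{align}\label{V}
\V\ =\ \HH^2/K\ \preceq\ 2(1-\eta)\N.
\end{align}
Let $\tilde\beta$ be a draw from the pseudo-posterior
$$
q(db)\ \propto\ \exp\big\{-t\|\hat\beta_K-b\|_\HH^2/2-(t-1)\iota(b)-t\Lambda r(b)\big\}\,P(db).
$$
Write $D=\tilde\beta-\beta$, and
\begin{gather*}
\ell=\E\|D\|^2\quad;\quad A=\E\|D\|_\N^2\quad;\quad\tilde r=\E\,r(\tilde\beta),\\
h=\MI(\tilde\beta;\tilde\beta+G\,|\,\beta)\quad;\quad h_S=\MI(\tilde\beta;S\,|\,\beta).
\end{gather*}
Note that $\ell\le\kappa A$, and $h\le\ell/2$ by the capacity bound for the Gaussian channel.

\textit{Step 1: a basic inequality.} Given $(\beta,S)$, the measure $q$ minimizes
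$$
\int\Big(\tfrac12\|b-\beta\|_\HH^2-S^T(b-\beta)+(1-1/t)\iota(b)+\Lambda r(b)\Big)q(db)+\frac1t\KL(q\|P)
$$
over probability measures. Compare with the exact posterior given $\beta+G$, which is independent of $S$. A draw from it has law $P$, and its mean squared $\HH$-distance from $\beta$ is $2R_2(P)$. Its mean divergence from $P$ is $\MI(\beta;\beta+G)=\E\,\iota(\beta)<\infty$. Also $\E\,r(\beta)\le R_2(P)$, as $\HH\succeq\I$. Taking expectations,
\begin{multline}\label{basic}
\frac{\ell+A}2+(1-1/t)\E\,\iota(\tilde\beta)+\Lambda\tilde r+\frac1t\E\,\KL(q\|P)\\
\le\ \E[S^TD]+\E\,\iota(\beta)+(1+\Lambda)R_2(P).
\end{multline}
All terms are finite, as is seen by applying $S^TD\le\|D\|^2/4+\|S\|^2$ before taking expectations.

Let $Q_\beta$ be the law of $\tilde\beta$ given $\beta$. By the chain rule and data processing,
\begin{align}\label{kl}
\E\,\KL(q\|P)\ &=\ h_S+\E\,\KL(Q_\beta\|P)\nonumber\\
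&\ge\ h_S+\E\,\KL\big(Q_\beta*\NN(0,\I)\,\|\,f\big)\ =\ h_S+\E\,\iota(\tilde\beta)-h.
\end{align}

\textit{Step 2: the cost of the penalty.} Applying lemma \ref{transport} conditionally on $\beta$, and then the Cauchy--Schwarz inequality,
\begin{align}\label{cost}
\E\,\iota(\tilde\beta)-\E\,\iota(\beta)\ \ge\ 2h-\ell/2-\sqrt{\kappa A\tilde r}.
\end{align}

\textit{Step 3: the gain from fitting noise.} For any random element $W$, any square-integrable function $u$ of $(W,\beta)$ and any $c>0$, the Donsker--Varadhan inequality applied to $S^Tu/c-\|u\|_\V^2/(2c^2)$ gives
$$
\E[S^Tu]\ \le\ c\cdot\MI(S;W|\beta)+\E\|u\|_\V^2/(2c).
$$
Let $e=\tilde\beta-m(\tilde\beta+G)$, so $\E\|e\|^2=\tilde r$. Apply the inequality to $u=D-e$ with $W=\tilde\beta+G$ and $c=2$; here $\MI(S;W|\beta)\le h$ by data processing. Apply it also to $u=e$ with $W=(\tilde\beta,G)$ and $c=1/t$. Adding and using (\ref{V}),
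\begin{align}\label{gain}
\E[S^TD]\ &\le\ 2h+\frac{1-\eta}2\,\E\|D-e\|_\N^2+\frac{h_S}t+t\kappa\tilde r\nonumber\\
&\le\ 2h+\frac{h_S}t+\frac{1-\eta}2A+\sqrt{\kappa A\tilde r}+(t+1/2)\kappa\tilde r.
\end{align}

\textit{Step 4: conclusion.} Insert (\ref{kl}), (\ref{cost}) and (\ref{gain}) into (\ref{basic}). The terms $2h$, $h_S/t$ and $\ell/2$ cancel, leaving
$$
\frac{\eta A}2+\Lambda\tilde r\ \le\ \frac ht+2\sqrt{\kappa A\tilde r}+(t+1/2)\kappa\tilde r+(1+\Lambda)R_2(P).
$$
Here $h/t\le\eta A/4$ and $2\sqrt{\kappa A\tilde r}\le\eta A/8+8\kappa\tilde r/\eta$, while $\Lambda\ge8\kappa/\eta+(t+1/2)\kappa$. Therefore
$$
A\ \le\ 8(1+\Lambda)R_2(P)/\eta\ \le\ 96\kappa^2R_2(P)/\eta^2.
$$
The mean of $q$ is a one-stage estimator, and by Jensen's inequality its risk is at most $\E\|D\|_\HH^2=\ell+A\le2\kappa A$.
\end{proof}

The difference $\min\{\kappa,2K_0\}-K_*$ equals $\kappa(\kappa-1)^2/(\kappa+1)^2$ for $\kappa\le1+\sqrt2$, and $(\kappa+1)^2/(2\kappa(2\kappa+1))$ otherwise. It is largest at $\kappa=1+\sqrt2$, where it is $\sqrt2-1$. Whether $M$ can be taken free of $p$ inside this window remains open.

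\inlinesection{Application to the time series problem}

The first simulation of \cite{bapa} has $\pi=\rho=e^{-1/10}$. The corresponding normal model has
$$
K_0\approx3.03\qquad;\qquad K_*\approx5.78\qquad;\qquad2K_0\approx6.07\qquad;\qquad\kappa\approx10.03.
$$
The prior in that simulation is independent across the eigenspaces, so by proposition \ref{rigid} a suitable penalty loses nothing there. For the same covariates and noise, some sparse priors leave every penalty behind 2REG by an arbitrarily large factor, even with $5.7$ times the data. With $5.8$ times the data no such priors exist.

\section{Log-Concave Priors}\label{sec_lc}

Since $K_*>1$ whenever $\kappa>1$, theorem \ref{threshold} shows that on a common sample the ratio $R_1(P,1)/R_2(P)$ is unbounded over priors, however slight the misspecification. Log-concave priors behave differently.

\begin{theorem}\label{concave}
Let $P$ be log-concave, possibly supported on an affine subspace. There is a one-stage estimator $\delta$ with a convex penalty such that for every $v\in\R^p$,
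$$
\E\big(v^T\delta(\hat\beta_1)-v^T\beta\big)^2\ \le\ \big(1+\min\{16(\sqrt\kappa-1)^2,\ \kappa-1\}\big)\cdot\E\big(v^Tm(\hat\beta_1)-v^T\beta\big)^2.
$$
Consequently, for $\kappa>1$, the supremum of $R_1(P,1)/R_2(P)-1$ over log-concave priors other than point masses lies between $K_0-1$ and $19(K_0-1)$.
\end{theorem}

The estimator is obtained by adding artificial noise to $\hat\beta_1$ until its covariance is proportional to $\HH^{-1}$, computing the posterior mean, and averaging over the added noise. The proof is given in appendix \ref{app_lc}. We do not claim that the constants $16$ and $19$ are sharp.

\begin{appendix}

\section{The Upper Bound in Fixed Dimension}\label{app_fixed}

In this appendix we prove part 2 of theorem \ref{threshold}. The argument rests on the cost of superefficiency, in the spirit of \cite{brownlow}.

\begin{proof}
Use (\ref{coordH}), and note that $K>K_*>1$. Let $r$ now denote the risk function of $\delta_0$, which is lower semicontinuous by Fatou's lemma. If $r$ vanishes somewhere then $\delta_0$ is almost everywhere a constant, and constants are one-stage. So assume $r>0$.

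Let $\bar\Phi$ be the standard normal upper tail. For $b\ne b'$, the test between $b$ and $b'$ that chooses the point nearer to $\delta_0$ has error probabilities at most $4r(b)/\|b-b'\|^2$ and $4r(b')/\|b-b'\|^2$. By the Neyman--Pearson lemma,
\begin{align}\label{np}
\frac{4r(b)}{\|b-b'\|^2}\le\bar\Phi(u)\quad\Longrightarrow\quad\frac{4r(b')}{\|b-b'\|^2}\ge\bar\Phi\big(\|b-b'\|_*-u\big).
\end{align}

\textit{The penalty.} On the closed set $F=\{4r\le\bar\Phi(2)\}$ define $a(b)\ge2$ by $4r(b)=\bar\Phi(a(b))$. By (\ref{np}), two points of $F$ satisfy either $\|b-b'\|<1$ or $\|b-b'\|_*\ge a(b)+a(b')\ge4$. So $F$ splits into at most countably many compact clusters of diameter less than $1$. Let $b_i$ minimize $r$ on the $i$-th cluster, and $a_i=a(b_i)$. The open ellipsoids $E_i=\{z:\|z-b_i\|_*<a_i\}$ are disjoint. Define
$$
J(b_i)=-a_i^2\quad;\quad J=\infty\text{ on }E_i\setminus\{b_i\}\quad;\quad J=0\text{ outside }\textstyle\bigcup_iE_i.
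$$
For $z$ outside all the ellipsoids, $\delta(z)=z$ is a minimizer, because $\|z-b_i\|\ge a_i$. Let $z\in E_i$. For $j\ne i$, the segment from $z$ to $b_j$ meets $\partial E_i$ at a point $b$, where $J(b)=0$ and $\|z-b_j\|\ge\|z-b\|+a_j$. So $b_j$ is no better than $b$. We may therefore set $\delta(z)=b_i$ when $b_i$ is a minimizer, and otherwise let $\delta(z)$ be a Borel choice of nearest point of $\partial E_i$. In both cases,
\begin{align}\label{near}
\|\delta(z)-z\|\ \le\ \|z-b_i\|\qquad\text{for }z\in E_i.
\end{align}
Furthermore,
\begin{align}\label{dead}
\delta(z)=b_i\qquad\text{whenever}\qquad\|z-b_i\|_*\le a_i/\sqrt{K_*}.
\end{align}
Indeed, write $z=b_i+a_iu$, and write a boundary point as $b_i+a_id$ with $\|d\|_*=1$ and $\mu=\|d\|^2\in[1,\kappa]$. By (\ref{kant}) and (\ref{kstar}), $2d^Tu\le2\sqrt{d^T\C d/K_*}\le\mu+1$. This says $\|u\|^2-1\le\|u-d\|^2$, as required.

\textit{The risk.} Fix $\beta$ with $r(\beta)<\infty$, and let $s=\|\hat\beta_K-\beta\|_*$, so $Ks^2\sim\chi_p^2$. If $\hat\beta_K\in E_j$ then $\|\beta-b_j\|_*-a_j\le s$, and (\ref{np}) gives $\|\beta-b_j\|^2\le1+4r(\beta)/\bar\Phi(s)$. With (\ref{near}) we obtain, for every value of $\hat\beta_K$,
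\begin{align}\label{err}
\|\delta(\hat\beta_K)-\beta\|^2\ \le\ 8\kappa s^2+2+8r(\beta)/\bar\Phi(s).
\end{align}
Since $K>1$, $\E[1/\bar\Phi(s)]$ is finite. This proves the claim for $\beta\notin F$, where $r(\beta)$ is bounded below.

Let $\beta$ lie in the $i$-th cluster, so $r(b_i)\le r(\beta)$ and $\|\beta-b_i\|_*<1$. Taking $u=1/2$ in (\ref{np}) shows that $\|\beta-b_i\|^2\le4r(\beta)/\bar\Phi(1/2)$. By (\ref{dead}), $\delta(\hat\beta_K)=b_i$ unless $s>a_i/\sqrt{K_*}-1$. On that event use (\ref{err}), whose last term has already been bounded. As $a\to\infty$,
$$
\E\big[(8\kappa s^2+2)\,\mathbf 1\{s>a/\sqrt{K_*}-1\}\big]\ =\ \exp\big\{-(K/K_*+o(1))a^2/2\big\}.
$$
Since $K>K_*$, this is at most a constant multiple of $\bar\Phi(a)$ for all $a\ge2$. Finally, $\bar\Phi(a_i)=4r(b_i)\le4r(\beta)$. All constants depend only on $K,\kappa,p$.
\end{proof}

\section{Proof for Log-Concave Priors}\label{app_lc}

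In this appendix we prove theorem \ref{concave}.

\begin{proof}
Use (\ref{coordH}), and now let $\N=\kappa\I-\C$. For $0\le t\le1$ let $Z_t=\hat\beta_1+B_t$, where $B$ is an independent Brownian motion with $\Cov(B_t)=t\N$. Given $\beta$, the covariance of $Z_t$ is $\C_t=\C+t\N$, and
$$
\N\ \preceq\ n_t\C_t\qquad;\qquad n_t=\frac{\kappa-1}{1+t(\kappa-1)}.
$$
Let $f_t$ be the density of $Z_t$ and $m_t(z)=\E[\beta|Z_t=z]$. Given $Z_t$, the vector $W=\C_t^{-1/2}(\beta-m_t(Z_t))$ is centered and $1$-strongly log-concave. The Brascamp--Lieb inequality \cite{bl} gives, for smooth $\varphi$,
\begin{align}\label{poincare}
\Var(\varphi(W)|Z_t)\ \le\ \E\big[\|\nabla\varphi(W)\|^2\,\big|\,Z_t\big].
\end{align}
In particular $\Cov(W|Z_t)\preceq\I$, and every conditional moment of $W$ is bounded. So the spatial derivatives of $m_t$ and of $\nabla\log f_t$ are bounded, which justifies the differentiations and integrations by parts below.

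Define $\delta(z)=\E\,m_1(z+B_1)$. As $\C_1=\kappa\I$, the Jacobian $\nabla m_1=\Cov(W|Z_1)$ is symmetric with spectrum in $[0,1]$, and so is that of $\delta$. By lemma \ref{convex}, $\delta$ is one-stage with a convex penalty.

Fix $v$, and put $g=v^T\beta$, $u_t=v^Tm_t$ and $s_t=\E\Var(g|Z_t)$. Differentiating Bayes' formula, at the point $Z_t$ we have
$$
a:=\C_t^{1/2}\nabla u_t=\Cov(g,W|Z_t)\quad;\quad A:=\C_t^{1/2}\nabla^2u_t\,\C_t^{1/2}=\Cov(g,WW^T|Z_t).
$$
The function $\varphi(W)=a^TW+W^TAW/4$ has conditional covariance $\|a\|^2+\|A\|_F^2/4$ with $g$. By (\ref{poincare}), its conditional variance is at most the same quantity. Hence by Cauchy--Schwarz,
\begin{align}\label{bessel}
\|a\|^2+\|A\|_F^2/4\ \le\ \Var(g|Z_t).
\end{align}

Let $L_tu=\tr(\N\nabla^2u)+(\nabla\log f_t)^T\N\nabla u$. Both $f_t$ and $u_tf_t$ solve the heat equation with diffusion matrix $\N$, so
$$
\partial_tu_t+\tfrac12\tr(\N\nabla^2u_t)\ =\ L_tu_t.
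$$
It\^o's formula and integration by parts then give
\begin{align}\label{ito}
v^T(\delta-m)(Z_0)\ =\ \int_0^1\E[L_tu_t(Z_t)|Z_0]\,dt\qquad;\qquad s_t'\ =\ \E\|\nabla u_t(Z_t)\|_\N^2.
\end{align}
By (\ref{bessel}), $s_t'\le n_ts_t$, so $s_t\le(1+t(\kappa-1))s_0$. By Jensen's inequality the risk of $v^T\delta$ is at most $s_1\le\kappa s_0$, which is one of the two bounds.

For the other, use the integrated Bochner formula and $-\nabla^2\log f_t\preceq\C_t^{-1}$:
\begin{align*}
\E\big(L_tu_t(Z_t)\big)^2\ &=\ \E\tr\big((\N\nabla^2u_t)^2\big)-\E\big[\nabla u_t^T\N(\nabla^2\log f_t)\N\nabla u_t\big]\\
&\le\ n_t^2\,\E\big[\|A\|_F^2+\|a\|^2\big]\ \le\ 4n_t^2s_t.
\end{align*}
By (\ref{ito}) and Minkowski's inequality,
$$
\Big(\E\big(v^T(\delta-m)(Z_0)\big)^2\Big)^{1/2}\ \le\ 2\sqrt{s_0}\int_0^1\frac{(\kappa-1)\,dt}{\sqrt{1+t(\kappa-1)}}\ =\ 4(\sqrt\kappa-1)\sqrt{s_0}.
$$
The risk of $v^T\delta$ is $s_0$ plus the square of the left-hand side, which proves the first claim.

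Summing over an orthonormal basis of contrasts bounds $R_1(P,1)$. The ratio of $\min\{16(\sqrt\kappa-1)^2,\kappa-1\}$ to $K_0-1=(\kappa-1)^2/(4\kappa)$ is largest at $\sqrt\kappa=17/15$, where it equals $289/16<19$. The lower bound $K_0-1$ follows from proposition \ref{normal}.
\end{proof}

\end{appendix}

\end{document}
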